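\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mL}{\mathbb{L}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
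\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\adj}{adj}

\title{One covariance per planning horizon identifies the quadratic cost\\
and the internal model of a generic linear-quadratic agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse Optimal Control (IOC) usually presumes that the observed agent knows its state and its dynamics. We drop both presumptions. The agent solves a discrete-time finite-horizon linear-quadratic problem with a possibly indefinite state cost. It plans with an unknown, possibly wrong, linear model with $n$ states and $m$ inputs, starting from an unknown percept of the state. The planning horizon is random, recorded, and independent of the initial state, the percept and the noise. The observer sees only the first two samples of one noisy scalar sensor that responds to the input. We first consider $m<n$. For almost every well-posed model and cost, and for \emph{every} percept that is correlated with the sensor, we prove that the covariance of the two samples at the first $\binom{2n}{n}^2$ horizons determines the system matrices of the model and the quadratic cost. Uniqueness holds up to coordinates and a sign, among all agents with at most $n$ states and fewer than $n$ inputs. Next, for known $m\le n$ and generic parameters, now including the percept and the sensor, we show that local identifiability needs exactly $D=n(n+1)/2+nm-m(m-1)/2+n+m$ consecutive horizons, and that $O(n^2\log n)$ horizons give global identifiability. In the latter case a nonconvex least-squares estimator is consistent and asymptotically normal.
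\end{abstract}

\section{Introduction}\label{sec:intro}

Optimal control is a design method, but it is also a common model of how people, animals and machines behave. To use it as a model, one has to infer the objective from the behaviour. This is the problem of Inverse Optimal Control (IOC) \cite{Kalman}, known in machine learning as inverse reinforcement learning \cite{NgRussell}.

An action depends both on what the agent wants and on what it believes. An evader that flees slowly may care little about the distance to its pursuer. It may also misjudge that distance, or misjudge its own actuators. Without restrictions on how decisions are made, preferences cannot be inferred at all \cite{AM}; see \cite{RR} for a survey of the identification problem for preferences and beliefs. The usual remedy is to assume that the beliefs are correct.

The finite-horizon linear-quadratic theory follows this remedy. For known dynamics, identifiability of the state cost was proved in \cite{ZUH}. Zhang and Ringh \cite{ZR} extended it to indefinite costs, noisy data and random planning horizons, and gave a consistent convex estimator. Later work removes the \emph{observer's} knowledge of the dynamics, using input-output data \cite{QHD}, state-input trajectories \cite{YN}, or partial measurements \cite{Geadah}. In all these papers the \emph{agent} acts optimally for the true system. There are numerical methods that fit an agent's internal model or its sensors \cite{Golub,Reddy,Kwon,Schultheis}, but we are not aware of an identifiability theorem that leaves perception unrestricted. Two papers are close to ours in the data they use. An, Hu and Xiao \cite{AHX} identify subjective transition probabilities of a finite-state model from the way choices change as the final time approaches; there, the agent and the observer see the same state. Jin, Li and Fridovich-Keil \cite{JLF} study the first action of a linear-quadratic planner with known dynamics and one fixed horizon, and show that it determines at most $m(n+1)$ parameters.

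In \cite{ZR}, the random horizon is a device for pooling demonstrations of different lengths. Here we show that it is also a source of information, and that it separates beliefs from preferences. Changing the horizon changes the plan but not the percept from which the plan starts. The dependence of a Riccati solution on the horizon is so rigid that, generically, one unknown linear functional of it reveals the Riccati equation itself.

We prove three results. All of them assume a well-posed forward problem and a horizon that is independent of the initial state, the percept and the noise. Identification is up to coordinates and a sign.
\begin{enumerate}
\item For almost every internal model with $n$ states and $m<n$ inputs and almost every cost, one covariance per horizon, at $\binom{2n}{n}^2$ horizons, determines the system matrices and the quadratic cost among agents with at most $n$ states and fewer than $n$ inputs. This holds for every sensor that responds to the input and every percept that is correlated with the sensor. The conditions on the model and the cost are explicit (Theorem~\ref{thm:main}).
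\item For known $n$ and $m\le n$, and generic parameters including the percept and the sensor, we find the exact number of horizons needed for local identifiability. Global identifiability costs at most a further logarithmic factor (Theorem~\ref{thm:count}).
\item Under the conditions for the latter, a least-squares estimator is consistent and asymptotically normal. It needs no noise covariances, no model of the physical system and no bound on the parameters, but it is not convex (Theorem~\ref{thm:stat}).
\end{enumerate}

Several tools are classical. The eigenvector solution of the Riccati recursion is due to Vaughan \cite{Vaughan}. Riccati flows have been viewed as linear systems observed up to scale in \cite{GL,Rosenthal}. The factorization of exponential sums goes back to Ritt \cite{Ritt}, and Lemma~\ref{lem:det} is in the spirit of the recovery of a symmetric matrix from its principal minors \cite{ES}. The tower of fields in Section~\ref{subsec:count} is the one behind the limit degree in difference algebra \cite{Cohn}. It takes the place of Sontag's $2r+1$ principle \cite{Sontag}, which needs experiments chosen generically from a continuum.

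Section~\ref{sec:problem} sets up the model. Section~\ref{sec:forward} derives a normal form for the forward problem, and Section~\ref{sec:ident} contains the two identifiability theorems. The estimator is treated in Section~\ref{sec:estimator}. Section~\ref{sec:examples} gives two examples and Section~\ref{sec:conclusion} concludes. Two proofs are placed in the Appendix.

\textit{Notation:} We write $i:j$ for $i,i+1,\dots,j$, and $\sym(Y)=(Y+Y^\top)/2$. Transposition never includes conjugation, and $\adj$ is the adjugate. Random elements are set in bold. A vector $t=(t_1,\dots,t_n)$ inside a matrix product stands for $\diag(t)$. A Laurent polynomial in $t$ is \emph{even} if all its monomials have even total degree. The even Laurent polynomials over $\mC$ form a ring $\cR$. It is the group ring of a lattice of rank $n$, and hence a unique factorization domain. The Newton polytope of a Laurent polynomial is the convex hull of its exponents. The Newton polytope of a product is the Minkowski sum of those of the factors.

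\section{Problem formulation}\label{sec:problem}

Each trial has a planning horizon $\bm N\in\{2,\dots,\nu\}$, so there are $H:=\nu-1$ possible horizons. Only the first transition of the physical system is observed, through a scalar sensor:
\begin{equation}\label{eq:plant}
\bm x_2=A^\circ\bm x_1+B^\circ\bm u_1+d^\circ+\bm w,\qquad
\bm y_j=C\bm x_j+\bm v_j\in\mR,\quad j=1,2 .
\end{equation}
The observer records $(\bm N,\bm y_1,\bm y_2)$ and knows none of $A^\circ,B^\circ,d^\circ,C$.

The agent holds a \emph{percept} $\hat{\bm x}\in\mR^n$ and an \emph{internal model} $(A,B,d)$ with $B\in\mR^{n\times m}$. Given $(\hat{\bm x},\bm N)=(\hat x,N)$, it applies the first input of the solution to
\begin{equation}\label{eq:forward}
\begin{aligned}
\min_{u_{1:N-1}}\quad&\sum_{j=1}^{N}\Big(\tfrac12\chi_j^\top Q\chi_j+q^\top\chi_j\Big)+\sum_{j=1}^{N-1}\tfrac12u_j^\top Ru_j\\
\text{s.t.}\quad&\chi_{j+1}=A\chi_j+Bu_j+d,\qquad \chi_1=\hat x .
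\end{aligned}
\end{equation}
Here $Q$ is symmetric and $R\succ0$. The internal model need not agree with \eqref{eq:plant}, even in dimension. A change of input coordinates affects only $R$ and the unknown matrices $B$ and $B^\circ$, so we take $R=I$. Put
\begin{equation}\label{eq:riccati}
G=BB^\top,\qquad X_0=0,\qquad P_k=X_k+Q,\qquad X_{k+1}=A^\top P_k(I+GP_k)^{-1}A .
\end{equation}
This is the Riccati recursion, indexed by the number $k$ of remaining inputs.

\begin{assumption}[Well-posedness]\label{ass:wp}
$A$ is invertible and $I+B^\top P_kB\succ0$ for $k=0:H-1$.
\end{assumption}

The inequalities are the solvability condition of \cite[Thm.~3.1, Prop.~3.4]{ZR}. They hold for all $Q\succeq0$ and define an open set, which therefore contains indefinite $Q$. Dynamic programming gives
\begin{equation}\label{eq:gain}
\bm u_1=-K_{\bm N-1}\hat{\bm x}-\kappa_{\bm N-1},\qquad
K_k=(I+B^\top P_{k-1}B)^{-1}B^\top P_{k-1}A=B^\top A^{-\top}X_k ,
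\end{equation}
where the vectors $\kappa_k$ are deterministic.

\begin{assumption}[Randomized horizon]\label{ass:horizon}
The vector $(\bm x_1,\hat{\bm x},\bm w,\bm v_1,\bm v_2)$ has finite fourth moments and is independent of $\bm N$. Moreover, $\mP(\bm N=N)>0$ for $N=2:\nu$.
\end{assumption}

No model of perception is imposed. The percept may be the true state, as in \cite{ZR}, or the estimate of a Kalman filter with unknown sensors, as in LQG control. It may also be a biased, nonlinear and noisy function of the state. In an experiment, independence can be enforced by announcing the horizon only after the percept has been formed.

By \eqref{eq:plant}, \eqref{eq:gain} and Assumption~\ref{ass:horizon}, the \emph{responses} $s_k:=\cov(\bm y_1,\bm y_2\mid\bm N=k+1)$ are
\begin{equation}\label{eq:response}
s_k=c+e^\top K_k\mu=c+\tr(ZX_k),\qquad Z:=\sym(A^{-1}Be\mu^\top),\qquad k=1:H,
\end{equation}
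where
\[
e=-(CB^\circ)^\top,\qquad \mu=\cov(\hat{\bm x},\bm y_1),\qquad c=\cov\big(\bm y_1,\,C(A^\circ\bm x_1+\bm w)+\bm v_2\big).
\]
Thus $e\ne0$ says that the sensor responds to the input, and $\mu\neq0$ says that the percept is correlated with the sensor. The vectors $d$ and $q$ have dropped out. They are arbitrary, and we do not estimate them.

We call $\xi=(A,B,Q,e,\mu,c)$ the \emph{parameter} and $\theta=(A,G,Q)$ its \emph{problem}. A real parameter is \emph{admissible} if it satisfies Assumption~\ref{ass:wp}.

\begin{definition}[Equivalence]
Two real parameters $\xi,\xi'$ are \emph{equivalent} if $c'=c$ and, for some real invertible $T$ and some sign,
\begin{equation}\label{eq:equiv}
A'=\pm TAT^{-1},\qquad G'=TGT^\top,\qquad Q'=T^{-\top}QT^{-1},\qquad Z'=TZT^\top .
\end{equation}
\end{definition}

Under \eqref{eq:equiv} we have $X_k'=T^{-\top}X_kT^{-1}$, so equivalent parameters have the same responses. The matrix $T$ is a change of the agent's private coordinates. Note that $G$ determines $B$ up to an orthogonal change of input coordinates.

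\begin{problem}[IOC with unknown beliefs]
Under Assumptions~\ref{ass:wp} and \ref{ass:horizon}, estimate the equivalence class of $\xi$ from $M$ independent copies of $(\bm N,\bm y_1,\bm y_2)$.
\end{problem}

\begin{remark}\label{rem:fixed}
The horizon has to vary. Suppose that it is fixed, and take any other well-posed model and cost whose gains $K_k'$ have full row rank. An agent with that model and cost, and with a percept solving $K_k'\hat x'+\kappa_k'=K_k\hat x+\kappa_k$, takes the same action. This can be arranged at every time step, so even complete noise-free trajectories do not tell the two agents apart.
\end{remark}

\section{Forward problem analysis}\label{sec:forward}

In this section a problem is any complex triple $\theta=(A,G,Q)$ with $A$ invertible and $G,Q$ symmetric. Likewise, $Z$ is any complex symmetric matrix and $c\in\mC$. The \emph{dual} of $\theta$ is $\theta^*=(A^\top,Q,G)$.

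\subsection{A normal form for the Riccati recursion}

Associate with $\theta$ the symplectic matrix
\begin{equation}\label{eq:S}
S=\begin{bmatrix}A^{-1}&0\\0&A^\top\end{bmatrix}
\begin{bmatrix}I&G\\0&I\end{bmatrix}
\begin{bmatrix}I&0\\Q&I\end{bmatrix}
=\begin{bmatrix}A^{-1}(I+GQ)&A^{-1}G\\A^\top Q&A^\top\end{bmatrix}.
\end{equation}
Every symplectic matrix with invertible lower right block comes from exactly one problem. The transformation \eqref{eq:equiv} conjugates $\pm S$ by $\diag(T,T^{-\top})$. For $k\in\mZ$ define
\[
\begin{bmatrix}U_k\\V_k\end{bmatrix}=S^k\begin{bmatrix}I\\0\end{bmatrix},\qquad
\tau_k=\det U_k,\qquad \rho_k=c\,\tau_k+\tr(ZV_k\adj U_k).
\]
For an admissible parameter, induction gives $U_k=A^{-1}(I+GP_{k-1})U_{k-1}$ and $X_k=V_kU_k^{-1}$ for $k=1:H$. Hence $\tau_k\neq0$ and
\begin{equation}\label{eq:ratio}
s_k=\rho_k/\tau_k .
\end{equation}
We use \eqref{eq:ratio} to define $s_k$, for all $k$, as a rational function of a complex parameter. The last term of $\rho_k$ is the derivative of $\det(U_k+\varepsilon ZV_k)$ at $\varepsilon=0$. By the Cauchy--Binet formula, $\tau_k$ and $\rho_k$ are therefore fixed linear combinations of the $n\times n$ minors of $S^k$. These minors are the entries of $(\bigwedge^nS)^k$.

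Suppose that $S$ has $2n$ distinct eigenvalues, labelled $\lambda_1^{\pm1},\dots,\lambda_n^{\pm1}$, and let $F=\diag(\lambda)$. Then there is a symplectic matrix $E$, with $n\times n$ blocks $E_{ij}$, such that
\begin{equation}\label{eq:eig}
S=E\diag(F^{-1},F)E^{-1},\qquad
E^{-1}=\begin{bmatrix}E_{22}^\top&-E_{12}^\top\\-E_{21}^\top&E_{11}^\top\end{bmatrix}.
\end{equation}
If $E_{11}$ and $E_{22}$ are invertible, then $W=E_{11}^{-1}E_{12}$ and $\Theta=E_{22}^{-1}E_{21}$ are symmetric, and we call $(\lambda,W,\Theta)$ a \emph{normal form} of $\theta$. It is not affected by a change of coordinates. For given $\lambda$ it is unique up to the \emph{scalings}
\begin{equation}\label{eq:scaling}
(W,\Theta)\mapsto(\Delta W\Delta,\ \Delta^{-1}\Theta\Delta^{-1}),\qquad\Delta\text{ diagonal and invertible},
\end{equation}
which correspond to rescaling the eigenvectors. Put
\[
p_{W,\Theta}(t)=\det(I-Wt\Theta t),\qquad h_W(Y)=Y(I-WY)^{-1}.
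\]

\begin{lemma}[Normal form]\label{lem:normal}
Let \eqref{eq:eig} hold.
\begin{enumerate}
\item There are even polynomials $p,r$, of degree at most two in each variable, such that
\[
(\det F)^k\tau_k=p(\lambda_1^k,\dots,\lambda_n^k),\qquad(\det F)^k\rho_k=r(\lambda_1^k,\dots,\lambda_n^k),
\]
and $p(0)=\det E_{11}\det E_{22}$.
\item Let $p(0)\ne0$. After the change of coordinates $T=E_{11}^{-1}$, which gives the \emph{normal coordinates}, we have
\begin{equation}\label{eq:E}
E=\begin{bmatrix}I&W\\(I-\Theta W)^{-1}\Theta&(I-\Theta W)^{-1}\end{bmatrix},\qquad A^{-1}G=-F^{-1}(W-FWF),
\end{equation}
\begin{equation}\label{eq:closed}
p=p(0)\,p_{W,\Theta},\qquad r/p=c+\tr\big(Zh_W(\Theta)\big)-\tr\big(Zh_W(t\Theta t)\big).
\end{equation}
In particular, a normal form determines $\theta$ up to a complex change of coordinates.
\item If $(\lambda,W,\Theta)$ is a normal form of $\theta$, then $(\lambda,\Theta,W)$ is one of $\theta^*$.
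\end{enumerate}
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\subsection{Regular problems and their determinants}

For a symmetric matrix $Y$ without zero entries, and for indices $i\notin\{j,l\}$, where $j=l$ is allowed, define the cross ratio
\[
[Y]^i_{jl}=\frac{Y_{ij}Y_{il}}{Y_{ii}Y_{jl}} .
\]
Cross ratios are invariant under scalings.

\begin{definition}[Regularity]
A problem is \emph{regular} if it has a normal form such that
\begin{enumerate}
\item[(R1)] $\lambda_1^{a_1}\cdots\lambda_n^{a_n}\neq1$ for all nonzero $a\in\mZ^n$;
\item[(R2)] all entries and all principal minors of $W$ and of $\Theta$ are nonzero;
\item[(R3)] $[W]^i_{jl}\ne[\Theta]^i_{jl}$ whenever $i\notin\{j,l\}$.
\end{enumerate}
For a regular problem we fix one such normal form.
\end{definition}

Fix $1\le m\le n$. Let $\cY$ be the set of normal forms of problems with $\rank G=m$. By \eqref{eq:E}, it consists of the triples $(\lambda,W,\Theta)$ for which the $\lambda_i^{\pm1}$ are distinct, $\rank(W-FWF)=m$, $\det(I-\Theta W)\ne0$, and the matrix $S$ given by \eqref{eq:eig} and \eqref{eq:E} has an invertible lower right block. The last two conditions hold when $\Theta=0$.

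\begin{lemma}[Genericity]\label{lem:generic}
Let $\cY^\circ\subset\cY$ be nonempty, Zariski open and invariant under scalings. For all complex $(A,B,Q)$ outside a proper algebraic subset, $(A,BB^\top,Q)$ has a normal form in $\cY^\circ$. Moreover, $(A,BB^\top,Q)$ is regular for almost every real, and for almost every complex, $(A,B,Q)$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

The next lemma shows that the denominator in \eqref{eq:closed} cannot cancel partially, and that it almost determines the problem.

\begin{lemma}[Rigidity of the determinant]\label{lem:det}
Let $\theta$ be regular.
\begin{enumerate}
\item The polynomial $p_{W,\Theta}$ contains every monomial $t_it_j$, has Newton polytope $[0,2]^n$, and is irreducible in $\cR$.
\item If $W',\Theta'$ are symmetric and $p_{W',\Theta'}=p_{W,\Theta}$, then either $(W',\Theta')$ is a scaling of $(W,\Theta)$, or $n\ge2$ and it is a scaling of $(\Theta,W)$.
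\item The only complex changes of coordinates that fix $\theta$ are $T=\pm I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expansion in principal minors and the Cauchy--Binet formula give
\begin{equation}\label{eq:expansion}
p_{W,\Theta}(t)=\sum_{|\alpha|=|\beta|}(-1)^{|\alpha|}\det W_{\alpha\beta}\,\det\Theta_{\beta\alpha}\prod_{i\in\alpha}t_i\prod_{j\in\beta}t_j ,
\end{equation}
where $\alpha,\beta\subset\{1,\dots,n\}$. Up to fixed nonzero numerical factors, the coefficients of $t_it_j$ and of $t_i^2t_jt_l$, $i\notin\{j,l\}$, are
\begin{equation}\label{eq:coeff}
W_{ij}\Theta_{ij}\qquad\text{and}\qquad
W_{ii}\Theta_{ii}W_{jl}\Theta_{jl}\big(1-[W]^i_{jl}\big)\big(1-[\Theta]^i_{jl}\big).
\end{equation}

1) By (R2), the monomials $t_it_j$ and $\prod_{i\in\alpha}t_i^2$ all occur, which proves the first two claims. Let $p_{W,\Theta}=fg$ in $\cR$. After multiplication by monomials, $f$ and $g$ are polynomials that are not divisible by any $t_i$, and their product is still $p_{W,\Theta}$. Then $f(0)g(0)=1$. The monomials of each factor have a common parity, so both factors are even.

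On the $t_i$-axis, $fg=1-W_{ii}\Theta_{ii}t_i^2$. By evenness one factor has degree two in $t_i$. Since $p_{W,\Theta}$ has degree two in $t_i$, the other factor does not involve $t_i$ at all. Thus $f$ and $g$ depend on disjoint sets of variables. If $f$ involved $t_i$ and $g$ involved $t_j$, then $t_it_j$ would not occur in $fg$, because neither factor has linear terms. Hence one factor is constant.

2) By \eqref{eq:coeff}, $W'_{ij}\Theta'_{ij}=W_{ij}\Theta_{ij}\neq0$ for all $i,j$. For each index triple $(i;j,l)$ we therefore have
\[
[W'][\Theta']=[W][\Theta],\qquad(1-[W'])(1-[\Theta'])=(1-[W])(1-[\Theta]).
\]
The two pairs of cross ratios thus have the same sum and product, so $[W']$ equals $[W]$ or $[\Theta]$. Call the triple \emph{straight} in the first case and \emph{crossed} in the second. By (R3) the cases are exclusive.

For distinct $i,j,l$ there is the identity $[Y]^i_{jl}[Y]^j_{il}=[Y]^i_{jj}$. Two of the three triples in it are of the same type. Comparing the identity for $W'$ with that for $W$, or for $\Theta$, shows that the third is of that type too. Since also $[Y]^i_{jl}=[Y]^i_{lj}$ and $[Y]^i_{jj}=[Y]^j_{ii}$, all triples are of the same type.

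Suppose that all are straight, which includes the case $n=1$. The ratios $\omega_{jl}=W'_{jl}/W_{jl}$ then satisfy $\omega_{jl}=\omega_{1j}\omega_{1l}/\omega_{11}$ for all $j,l$. Hence $(W',\Theta')$ is the scaling of $(W,\Theta)$ with $\Delta_{jj}=\omega_{1j}/\sqrt{\omega_{11}}$. If all are crossed, exchange $W$ and $\Theta$ in this argument.

3) Use normal coordinates. The matrix $\diag(T,T^{-\top})$ commutes with $S$, which has simple eigenvalues. So $\diag(T,T^{-\top})E=E\diag(\Delta_1,\Delta_2)$ with diagonal $\Delta_1,\Delta_2$. The first block row gives $T=\Delta_1$ and $\Delta_1W=W\Delta_2$. As $W$ has no zero entry, $T$ is scalar. Finally $TGT^\top=G$, and $G\ne0$ by \eqref{eq:E}, so $T=\pm I$.
\end{proof}

\section{Identifiability analysis}\label{sec:ident}

\subsection{Identifiability under arbitrary perception}

Put $H_0=\binom{2n}{n}^2$. For a regular problem, let $\cE$ be the $n$-dimensional space of those $Z$ that, in normal coordinates, have the form $\Delta W+W\Delta$ with $\Delta$ diagonal. In the following proposition nothing is assumed about the competing problem $\theta'$. It may be uncontrollable, and $S'$ may have resonances or Jordan blocks.

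\begin{proposition}[Rigidity of the responses]\label{prop:rigid}
Let $(\theta,Z,c)$ and $(\theta',Z',c')$ be complex data with $n$ states, where $\theta$ is regular and $Z\ne0$. Suppose that
\begin{equation}\label{eq:cross}
\rho_k\tau_k'=\rho_k'\tau_k,\qquad k=1:H_0 .
\end{equation}
Then $c'=c$, and at least one of the following holds.
\begin{enumerate}
\item[(a)] The relations \eqref{eq:equiv} hold with a complex $T$.
\item[(b)] $n\ge2$, $Z\in\cE$, and $\theta'$ equals $\theta^*$ up to a complex change of coordinates and the sign of $A'$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: an identity between exponential polynomials.}
The sequence $\rho_k\tau'_k-\rho'_k\tau_k$ is a fixed linear combination of the entries of the $k$th power of $\bigwedge^nS\otimes\bigwedge^nS'$. This matrix is invertible and has size $H_0$. By the Cayley--Hamilton theorem, \eqref{eq:cross} holds for all $k\in\mZ$.

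Let $(\lambda_1')^{\pm1},\dots,(\lambda_n')^{\pm1}$ be the eigenvalues of $S'$, with multiplicity. Let $\mL$ and $\mL'$ be the subgroups of $\mC^*$ generated by the products $\lambda_i\lambda_j$ and $\lambda_i'\lambda_j'$, respectively, where $i=j$ is allowed. The sequences $k\mapsto k^a\gamma^k$, with integers $a\ge0$ and bases $\gamma\in\mC^*$, are linearly independent and span a ring $\mathcal A$. By (R1), the substitution $t_i=\lambda_i^k$ identifies $\cR$ with the subring spanned by the sequences $\gamma^k$, $\gamma\in\mL$.

Let $p,r\in\cR$ be as in Lemma~\ref{lem:normal}. Define $p',r'\in\mathcal A$ as the sequences $(\lambda_1'\cdots\lambda_n')^k\tau_k'$ and $(\lambda_1'\cdots\lambda_n')^k\rho_k'$. The eigenvalues of $\bigwedge^nS'$ are products of $n$ eigenvalues of $S'$, so all bases occurring in $p'$ and $r'$ belong to $\mL'$. We have
\begin{equation}\label{eq:identity}
rp'=r'p ,
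\end{equation}
and $p'\neq0$ because $\tau_0'=1$.

By Lemma~\ref{lem:det}, $p$ is prime in $\cR$. It does not divide $r$. Otherwise $r/p$ would be constant, because the Newton polytope of $r$ lies in that of $p$. But by \eqref{eq:closed} the quadratic Taylor term of $r/p$ is $-\sum_{i,j}Z_{ij}\Theta_{ij}t_it_j$ in normal coordinates, and this is nonzero.

\emph{Step 2: $\mL\subset\mL'$.}
The ring $\mathcal A$ is a free $\cR$-module. A basis is given by the sequences $k^a\gamma^k$, where $\gamma$ runs through representatives of the cosets of $\mL$ in $\mC^*$. Choose the representative in $\mL'$ whenever the coset meets $\mL'$. The coordinates $p'_b,r'_b\in\cR$ of $p',r'$ in this basis then involve only bases in $\mL\cap\mL'$. By \eqref{eq:identity}, $rp'_b=r'_bp$ for every $b$. Hence $p$ divides every $p'_b$.

Let $\psi:\mL\to\mC^*$ be a character that is trivial on $\mL\cap\mL'$. It defines the automorphism $\gamma^k\mapsto\psi(\gamma)\gamma^k$ of $\cR$, which fixes $p'_b$ and $r'_b$. Choosing $b$ with $p'_b\ne0$, we see that it fixes $r/p=r'_b/p'_b$. Since $p$ is prime and does not divide $r$, it follows that $p$ divides $\psi(p)$. The two have the same monomials and the same nonzero constant term, so $\psi(p)=p$. Every $t_it_j$ occurs in $p$, and hence $\psi(\lambda_i\lambda_j)=1$ for all $i,j$. The finitely generated abelian group $\mL/(\mL\cap\mL')$ thus has no nontrivial character, and so $\mL\subset\mL'$.

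\emph{Step 3: the eigenvalues agree.}
The group generated by $\lambda_1',\dots,\lambda_n'$ contains $\mL\cong\mZ^n$, so $\lambda'$ satisfies (R1). In particular, $S'$ has $2n$ distinct eigenvalues and $\mL'$ is a lattice of rank $n$. By Step 2, $p$ divides $p'$ in the group ring of $\mL'$.

Consider Newton polytopes in $\mL'\otimes\mR$, with the volume normalized so that $\mL'$ has covolume one. The Newton polytope of $p$ is the parallelotope $\Pi$ spanned by $\lambda_1^2,\dots,\lambda_n^2$. These elements generate a subgroup of index $2^{n-1}$ in $\mL$, so $\Pi$ has volume $2^{n-1}[\mL':\mL]$. By Lemma~\ref{lem:normal}, the Newton polytope of $p'$ lies in the parallelotope $\Pi'$ spanned by $(\lambda_1')^2,\dots,(\lambda_n')^2$, which has volume $2^{n-1}$. Since $p$ divides $p'$, a translate of $\Pi$ lies in $\Pi'$. Therefore $\mL'=\mL$, and $\Pi'$ is a translate of $\Pi$.

The two parallelotopes thus have the same edges. After permuting the $\lambda_i'$ and replacing some of them by their inverses, we have $\lambda_i'=\pm\lambda_i$. The signs are all equal, because $\lambda_i'\lambda_j'/(\lambda_i\lambda_j)\in\mL$ and $-1\notin\mL$. Replacing $A'$ by $-A'$ turns $S'$ into $-S'$, so we may assume that $\lambda'=\lambda$. These operations multiply $p'$ and $r'$ by a common unit of $\cR$.

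\emph{Step 4: the normal forms agree.}
Now $p'$ is a nonzero multiple of $p$ with Newton polytope in $[0,2]^n$. It is therefore a constant multiple, and $p'(0)\neq0$. By Lemma~\ref{lem:normal}, $\theta'$ has a normal form $(\lambda,W',\Theta')$ with $p_{W',\Theta'}=p_{W,\Theta}$. By Lemma~\ref{lem:det} we may rescale the eigenvectors of $S'$ so that either $(W',\Theta')=(W,\Theta)$, or $n\ge2$ and $(W',\Theta')=(\Theta,W)$.

Use normal coordinates for both problems, and insert \eqref{eq:closed} in $r/p=r'/p'$. Evaluation at $t=(1,\dots,1)$ gives $c=c'$. Subtracting the values at $t=0$ gives $\tr(Zh_W(t\Theta t))=\tr(Z'h_{W'}(t\Theta't))$. By Jacobi's formula this means that
\begin{equation}\label{eq:derivative}
\frac{d}{d\varepsilon}\,p_{W+\varepsilon Z,\Theta}\Big|_{\varepsilon=0}
=\frac{d}{d\varepsilon}\,p_{W'+\varepsilon Z',\Theta'}\Big|_{\varepsilon=0}.
\end{equation}
The coefficients of $t_it_j$ give $Z_{ij}\Theta_{ij}=Z'_{ij}\Theta'_{ij}$. If $(W',\Theta')=(W,\Theta)$, then $\theta'=\theta$ and $Z'=Z$ in normal coordinates, which is (a).

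Otherwise $\theta'$ is the dual problem up to coordinates, by Lemma~\ref{lem:normal}, and $\zeta_{ij}:=Z_{ij}/W_{ij}=Z'_{ij}/\Theta_{ij}$. Let $i\ne j$, $a=[W]^i_{jj}$ and $b=[\Theta]^i_{jj}$. Divide the coefficient of $t_i^2t_j^2$ in \eqref{eq:derivative} by the corresponding coefficient of $p_{W,\Theta}$, which is nonzero by (R2). This gives
\[
\frac{\zeta_{ii}+\zeta_{jj}-2a\zeta_{ij}}{1-a}=\frac{\zeta_{ii}+\zeta_{jj}-2b\zeta_{ij}}{1-b}.
\]
Since $a\neq b$, we get $2\zeta_{ij}=\zeta_{ii}+\zeta_{jj}$. Thus $Z=\Delta W+W\Delta$ with $\Delta_{ii}=\zeta_{ii}/2$, which is (b).
\end{proof}

The following lemma returns to real parameters and shows that case (b) is rare.

\begin{lemma}\label{lem:real}
Let $\theta$ be regular.
\begin{enumerate}
\item If real parameters $\xi,\xi'$, the first with problem $\theta$, satisfy \eqref{eq:equiv} with a complex $T$, then $T$ is real.
\item If $n\ge2$ and $g\in\mC^n$ is nonzero, then $\{\mu:\sym(g\mu^\top)\in\cE\}$ is a proper subspace of $\mC^n$.
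\end{enumerate}
\end{lemma}

\begin{proof}
1) The conjugate $\bar T$ satisfies \eqref{eq:equiv} with the same sign, so $T^{-1}\bar T$ fixes $\theta$. By Lemma~\ref{lem:det}, $\bar T=\pm T$. If $T$ were purely imaginary, then $G'=TGT^\top$ would be nonzero and negative semidefinite. This is impossible for $G'=B'B'^\top$.

2) In normal coordinates, choose $i\ne j$ with $g_i\neq0$. Membership in $\cE$ implies
\[
\frac{g_i\mu_j+g_j\mu_i}{W_{ij}}=\frac{g_i\mu_i}{W_{ii}}+\frac{g_j\mu_j}{W_{jj}} .
\]
If this held for all $\mu$, then $g_jW_{ii}=g_iW_{ij}$ and $g_iW_{jj}=g_jW_{ij}$. Hence $W_{ii}W_{jj}=W_{ij}^2$, contrary to (R2).
\end{proof}

\begin{theorem}[Identifiability]\label{thm:main}
Let $H\ge\binom{2n}{n}^2$. Let $\xi$ be admissible with $n$ states and a regular problem, and let $Be\ne0$ and $\mu\neq0$. Let $\xi'$ be any admissible parameter, with $n'\le n$ states and $m'$ inputs, that has the same responses $s_1,\dots,s_H$. Then $n'=n$ and $\xi'$ is equivalent to $\xi$ in each of the following cases:
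\begin{enumerate}
\item $m'<\rank Q$;
\item $\mu$ lies outside a proper subspace of $\mR^n$ that depends only on $\theta$ and $Be$.
\end{enumerate}
In particular, let $m<n$. For almost every $(A,B,Q)$ satisfying Assumption~\ref{ass:wp}, and for all $e\ne0$, $\mu\ne0$ and $c$, the responses determine $\xi$ up to equivalence among the admissible parameters with at most $n$ states and fewer than $n$ inputs.
\end{theorem}

\begin{proof}
If $n'<n$, extend $A'$ by an identity block and $B',Q',\mu'$ by zeros. This changes neither the responses nor admissibility. We have $Z\ne0$, and \eqref{eq:cross} follows from \eqref{eq:ratio}. So Proposition~\ref{prop:rigid} applies.

In case (b) of that proposition, $\rank Q=\rank G'\le m'$, so (b) is excluded under 1). For 2), take the subspace $\{0\}$ if $n=1$, and otherwise the real points of the subspace in Lemma~\ref{lem:real} with $g=A^{-1}Be$. Again (b) is excluded. Thus (a) holds, and $T$ is real by Lemma~\ref{lem:real}. An extension would have given $S'$ the eigenvalue $1$, whereas $S$ has no eigenvalue $\pm1$. Hence $n'=n$.

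The last claim follows from 1). Indeed, almost everywhere $Q$ is invertible, $B$ has full column rank, and $\theta$ is regular by Lemma~\ref{lem:generic}.
\end{proof}

When the agent is known to plan with the true dynamics, as in \cite{ZR}, the freedom of coordinates disappears.

\begin{corollary}[Known model, unknown perception]
Let $m<n$ and $H\ge\binom{2n}{n}^2$. For almost every $(A,B,Q)$ satisfying Assumption~\ref{ass:wp}, and all $e\neq0$, $\mu\ne0$ and $c$, every admissible $(A,B,Q',e',\mu',c')$ with the same responses has $Q'=Q$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, \eqref{eq:equiv} holds with $A'=A$ and $G'=G$. Almost everywhere, $\tr A\ne0$, the eigenvalues of $A$ are simple, and $G$ has no zero entry in coordinates that diagonalize $A$. The sign in \eqref{eq:equiv} is then positive, and $T$ is diagonal in those coordinates. From $TGT^\top=G$ we get $T_{ii}T_{jj}=1$ for all $i,j$. Hence $T=\pm I$ and $Q'=Q$.
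\end{proof}

\begin{remark}
Case 1) of Theorem~\ref{thm:main} uses only that $Z$ and $Z'$ are real symmetric and that $Z\ne0$. It therefore applies to any sequence $c+\tr(ZX_k)$. One example is the optimal value of \eqref{eq:forward} with $d=q=0$, from a single unknown nonzero initial state, as a function of the horizon. By duality, another is the variance of a single component of the prediction error of a Kalman filter that is started from a known state.
\end{remark}

\subsection{The number of horizons}\label{subsec:count}

The bound $H_0$ is exponential in $n$. It can be lowered to a nearly optimal one if $e$, $\mu$ and $c$ are generic as well. Put
\[
D=\frac{n(n+1)}2+nm-\frac{m(m-1)}2+n+m,\qquad H_*=\big\lceil D\log_2(10mD^2)\big\rceil .
\]
For $m\le n$ we have $H_*=O(n^2\log n)$.

\begin{theorem}[Number of horizons]\label{thm:count}
Fix $1\le m\le n$ and $H$, and consider parameters with $n$ states and $m$ inputs. Every admissible $\xi$ outside a proper algebraic subset has the following properties.
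\begin{enumerate}
\item If $H<D$, every neighbourhood of $\xi$ contains an admissible parameter that has the same responses and is not equivalent to $\xi$.
\item If $H\ge D$, all admissible parameters in some neighbourhood of $\xi$ that have the same responses are equivalent to $\xi$.
\item If $H\ge H_*$, all admissible parameters that have the same responses are equivalent to $\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the Tarski--Seidenberg theorem, the admissible $\xi$ for which one of the properties fails form a semialgebraic set. A semialgebraic null set lies in a proper algebraic subset \cite[Ch.~2]{BCR}. It is thus enough to prove the claims almost everywhere.

Call a real or complex parameter \emph{good} if $\theta$ is regular, $B$ has full column rank, $Z\ne0$, and either $n=1$ or $Z\notin\cE$. Almost every parameter is good, by Lemmas~\ref{lem:generic} and \ref{lem:real}. For good parameters, only case (a) of Proposition~\ref{prop:rigid} can occur. We regard the $s_k$ as rational functions on the complex parameter space, and put $\mF_0=\mC$ and $\mF_k=\mC(s_1,\dots,s_k)$.

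\emph{Step 1: for $k\ge H_0$, the transcendence degree of $\mF_k$ is $D$.}
The complex group $GL_n\times O_m\times\mC^*$ acts on parameters by
\[
\xi\mapsto(TAT^{-1},\ TBO,\ T^{-\top}QT^{-1},\ \omega O^\top e,\ \omega^{-1}T\mu,\ c),
\]
and preserves the responses. The stabilizer of a good $\xi$ is finite by Lemma~\ref{lem:det}.

Let $\xi'$ lie in the fibre of $(s_1,\dots,s_k)$ through a good $\xi$. By Proposition~\ref{prop:rigid}, we can move $\xi'$ along its orbit so that $A'=\pm A$, $G'=G$, $Q'=Q$ and $Z'=Z$. Since $B$ has full column rank, we can also arrange that $B'=B$. The nonzero matrix $Z$ determines the two vectors in \eqref{eq:response} up to order and reciprocal scaling. The fibre is therefore a finite union of orbits, and it has dimension $n^2+m(m-1)/2+1$. The parameter space has dimension $n^2+nm+n(n+1)/2+m+n+1$. The difference is $D$, and the claim follows from the theorem on the dimension of fibres.

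\emph{Step 2: polynomial relations can be shifted.}
We claim that, for every polynomial $f$,
\begin{equation}\label{eq:shift}
f(s_1,\dots,s_k)=0\quad\Longleftrightarrow\quad f(s_2,\dots,s_{k+1})=0 .
\end{equation}
Put $\Theta^\pm=F^{\pm1}\Theta F^{\pm1}$. The condition that both $(\lambda,W,\Theta^\pm)$ lie in $\cY$ is Zariski open on $\cY$, is invariant under scalings, and holds when $\Theta=0$. By Lemma~\ref{lem:generic}, every $\xi$ outside a proper algebraic subset has a normal form that satisfies it.

Write such a $\xi$ in normal coordinates, and let $\theta^\pm$ be the problems defined by $(\lambda,W,\Theta^\pm)$ through \eqref{eq:eig} and \eqref{eq:E}. By \eqref{eq:E}, they have the same matrix $A^{-1}G$ as $\theta$. This matrix has rank $m$, and $A^{-1}Be$ lies in its range. So there are complex parameters $\xi^\pm$ with problems $\theta^\pm$ and the same $Z$ as $\xi$. Give them the offsets
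\[
c^\pm=c+\tr\big(Zh_W(\Theta)\big)-\tr\big(Zh_W(\Theta^\pm)\big).
\]
By \eqref{eq:closed}, $s_k(\xi^\pm)=s_{k\pm1}(\xi)$ whenever the right side is defined. Evaluating the left relation in \eqref{eq:shift} at $\xi^+$, and the right one at $\xi^-$, proves the two implications.

\emph{Step 3: $\mF_k=\mF_{H_*}$ for all $k\ge H_*$.}
Let $\delta_k\in\{1,2,\dots,\infty\}$ be the degree of $s_k$ over $\mF_{k-1}$. By \eqref{eq:shift}, it is also the degree of $s_{k+1}$ over $\mC(s_2,\dots,s_k)\subset\mF_k$. Hence
\[
\delta_1\ge\delta_2\ge\delta_3\ge\cdots .
\]
By Step 1, exactly the first $D$ of these are infinite. In particular, $s_1,\dots,s_D$ are algebraically independent.

We now bound the finite degrees. Eliminate the states from \eqref{eq:forward}, with $N=k+1$, $d=q=0$ and $\hat x=\mu$. The optimal inputs solve a linear system of size $km$. Its matrix has entries of degree at most $2k+1$ in $\xi$, and its right side has degree at most $2k+2$. By Cramer's rule and \eqref{eq:response}, $s_k$ is a quotient of polynomials of degree at most $km(2k+1)+2\le5mk^2$.

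Let $k>D$ and $\delta=\delta_{D+1}\cdots\delta_k=[\mF_k:\mF_D]$. Restrict to the Zariski open set on which these $k$ denominators are nonzero. On a general fibre of $(s_1,\dots,s_D)$, the map $(s_1,\dots,s_k)$ takes exactly $\delta$ values, so the fibre has at least $\delta$ irreducible components. The fibre is an open subset of the common zero set of $D$ polynomials of degree at most $5mD^2$. By B\'ezout's inequality \cite{Heintz}, such a set has at most $(5mD^2)^D$ irreducible components. Hence
\[
\delta_{D+1}\cdots\delta_k\le(5mD^2)^D\qquad\text{for all }k>D .
\]
At most $D\log_2(5mD^2)$ of the finite degrees can therefore exceed one. Since the sequence is nonincreasing, $\delta_k=1$ for all $k>H_*$.

\emph{Step 4: proof of 1) and 2).}
Let $k=\max(D,H_0)$. Near almost every real $\xi$, the functions $s_1,\dots,s_k$ are defined, and the Jacobians of $(s_1,\dots,s_D)$ and of $(s_1,\dots,s_k)$ both have rank $D$.

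If $H<D$, we can thus change $s_{H+1}$ while keeping $s_1,\dots,s_H$ fixed, by an arbitrarily small change of $\xi$. The new parameter is admissible, and it is not equivalent to $\xi$. This proves 1).

If $H\ge D$, the rank theorem shows that $s_1,\dots,s_k$ are functions of $s_1,\dots,s_D$ near $\xi$. A nearby parameter with the same responses therefore satisfies \eqref{eq:cross}. For good $\xi$ it is equivalent to $\xi$, by Proposition~\ref{prop:rigid} and Lemma~\ref{lem:real}. This proves 2).

\emph{Step 5: proof of 3).}
Let $H\ge H_*$ and $s=(s_1,\dots,s_H)$. By Step 3 there are, for each $k=1:H_0$, polynomials $f_k,g_k$ such that $g_k(s)$ is not identically zero and
\begin{equation}\label{eq:continuation}
g_k(s)\,\rho_k=f_k(s)\,\tau_k .
\end{equation}
Both sides are continuous wherever $\det A\ne0$ and $\tau_1\cdots\tau_H\ne0$. So \eqref{eq:continuation} holds at every admissible parameter, generic or not. Almost every admissible $\xi$ is good and has $g_k(s(\xi))\ne0$ for $k=1:H_0$. If $\xi'$ is admissible and $s(\xi')=s(\xi)$, then \eqref{eq:continuation} at $\xi$ and at $\xi'$ gives \eqref{eq:cross}. Proposition~\ref{prop:rigid} and Lemma~\ref{lem:real} complete the proof.
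\end{proof}

\section{The IOC estimator}\label{sec:estimator}

\subsection{Construction}

Suppose that $n$ and $m$ are known. Let $\hat{\bm s}_k$ be the sample covariance of $\bm y_1$ and $\bm y_2$ over those of the $M$ trials that have $\bm N=k+1$, and set it to zero if there are none. Write $\hat{\bm s}=(\hat{\bm s}_1,\dots,\hat{\bm s}_H)$ and $s=(s_1,\dots,s_H)$. The estimator $\hat{\bm\xi}_M$ is any measurable choice of an admissible parameter such that
\begin{equation}\label{eq:estimator}
\|s(\hat{\bm\xi}_M)-\hat{\bm s}\|^2\le\inf_{\xi'\text{ admissible}}\|s(\xi')-\hat{\bm s}\|^2+M^{-2}.
\end{equation}
The data enter through $H$ numbers only, and the search is not confined to a compact set.

\subsection{Consistency and asymptotic normality}

By Assumption~\ref{ass:horizon}, the strong law of large numbers and the central limit theorem, $\hat{\bm s}\to s(\xi)$ almost surely, and $\sqrt M(\hat{\bm s}-s(\xi))$ converges in distribution to $\mathcal N(0,\Omega)$. The matrix $\Omega$ is diagonal, with
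\[
\Omega_{kk}=\frac{\var\big((\bm y_1-\mE\bm y_1)(\bm y_2-\mE[\bm y_2\mid\bm N])\bigm|\bm N=k+1\big)}{\mP(\bm N=k+1)} .
\]

\begin{theorem}[Statistical consistency]\label{thm:stat}
Let Assumptions~\ref{ass:wp} and \ref{ass:horizon} hold, with $m\le n$ and $H\ge H_*$. For every true parameter $\xi$ outside a proper algebraic subset, the derivative of $s$ at $\xi$ has rank $D$, and the following holds. Let $\mathcal L$ be a $D$-dimensional subspace of the parameter space on which the derivative restricts to an injective map $J$, and let $J^\dagger=(J^\top J)^{-1}J^\top$. Then almost surely, for all large $M$, the estimate $\hat{\bm\xi}_M$ is equivalent to a parameter $\tilde{\bm\xi}_M\in\xi+\mathcal L$, where
\[
\tilde{\bm\xi}_M\to\xi\ \text{ almost surely},\qquad
\sqrt M(\tilde{\bm\xi}_M-\xi)\to\mathcal N\big(0,J^\dagger\Omega J^{\dagger\top}\big)\ \text{ in distribution}.
\]
\end{theorem}

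\begin{proof}
The Zariski closure $\mathcal S\subset\mC^H$ of the image of $s$ is irreducible and defined over $\mR$. By the proof of Theorem~\ref{thm:count}, it has dimension $D$. Outside a proper algebraic subset, which we take to contain the one in that theorem, $s(\xi)$ is a smooth point of $\mathcal S$ and the derivative of $s$ has rank $D$. Near $s(\xi)$, the set $\mathcal S\cap\mR^H$ is then a manifold of dimension $D$.

Choose a small neighbourhood $\mathcal U$ of $\xi$ in $\xi+\mathcal L$ whose points are admissible and have property 3) of Theorem~\ref{thm:count}. By the inverse function theorem we may assume that $s$ maps $\mathcal U$ diffeomorphically onto a neighbourhood $\mathcal M$ of $s(\xi)$ in $\mathcal S\cap\mR^H$.

By \eqref{eq:estimator}, $\|s(\hat{\bm\xi}_M)-\hat{\bm s}\|^2\le\|s(\xi)-\hat{\bm s}\|^2+M^{-2}$. Hence $s(\hat{\bm\xi}_M)\to s(\xi)$ almost surely. Since $s(\hat{\bm\xi}_M)\in\mathcal S\cap\mR^H$, it eventually lies in $\mathcal M$. It then equals $s(\tilde{\bm\xi}_M)$ for a unique $\tilde{\bm\xi}_M\in\mathcal U$, and $\tilde{\bm\xi}_M\to\xi$. By the choice of $\mathcal U$, the parameters $\hat{\bm\xi}_M$ and $\tilde{\bm\xi}_M$ are equivalent.

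Let $\bm\pi$ be the point of $\mathcal M$ closest to $\hat{\bm s}$, which is well defined for large $M$. The vector $\hat{\bm s}-\bm\pi$ is normal to $\mathcal M$. For $z\in\mathcal M$ near $s(\xi)$ we thus have $(\hat{\bm s}-\bm\pi)^\top(z-\bm\pi)=O(\|\hat{\bm s}-\bm\pi\|\,\|z-\bm\pi\|^2)$, and for large $M$
\[
\|\hat{\bm s}-z\|^2\ge\|\hat{\bm s}-\bm\pi\|^2+\tfrac12\|z-\bm\pi\|^2 .
\]
With $z=s(\tilde{\bm\xi}_M)$, \eqref{eq:estimator} gives $\|s(\tilde{\bm\xi}_M)-\bm\pi\|\le\sqrt2/M$. The closest-point map is smooth near $s(\xi)$, and its derivative at that point is $JJ^\dagger$. Therefore
\[
\sqrt M(\tilde{\bm\xi}_M-\xi)=J^\dagger\sqrt M(\hat{\bm s}-s(\xi))+o_p(1),
\]
which gives the limit distribution.
\end{proof}

\subsection{On computation}

Unlike the estimator in \cite{ZR}, problem \eqref{eq:estimator} is not convex, and we do not give a polynomial-time method for it. Theorem~\ref{thm:stat} is also purely asymptotic. When the Riccati recursion converges quickly, the responses at long horizons differ very little, and $J^\dagger$ can be large.

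\section{Examples}\label{sec:examples}

\subsection{An evader that misjudges the distance}

Let $n=m=1$, so that $D=4$, and choose the agent's coordinate so that $B=1$. Then
\[
X_{k+1}=\frac{A^2(X_k+Q)}{1+X_k+Q},\qquad s_k=c+ZX_k .
\]
For $Z\ne0$ we thus have $s_{k+1}=\phi(s_k)$ for a M\"obius transformation $\phi$. If $s_1,s_2,s_3$ are distinct, then $s_1,\dots,s_4$ determine $\phi$. The recursion for $X$ maps $0$, $-Q$, $-1-Q$ and $\infty$ to $X_1$, $0$, $\infty$ and $A^2$, respectively. Hence
\begin{equation}\label{eq:scalar}
c=\phi^{-1}(s_1),\quad Z=\phi^{-1}(c)-\phi^{-1}(\infty),\quad
Q=\frac{c-\phi^{-1}(c)}{Z},\quad A^2=\frac{\phi(\infty)-c}{Z}.
\end{equation}
Here $D$ horizons already give global identifiability.

Consider a scalar version of the evader in \cite[Sec.~6.2]{ZR}, with $A=B=1$ and $Q=-1/10$. Assumption~\ref{ass:wp} holds for $H=4$, and
\[
(X_1,X_2,X_3,X_4)=\Big(-\frac19,\,-\frac{19}{71},\,-\frac{261}{449},\,-\frac{3059}{1431}\Big).
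\]
Suppose that the evader perceives only half of the true distance. An observer who assumes exact perception, and who uses the trials with $N=2$, solves $Q'/(1+Q')=-1/18$ and obtains $Q'=-1/19$. Formula \eqref{eq:scalar} returns $Q=-1/10$, since the misperception only changes $Z$.

\subsection{A fully actuated agent and its dual}

Some condition such as 1) or 2) is needed in Theorem~\ref{thm:main}. Let $n=m=2$, $G\succ0$, $Q\succ0$ and $\det A<0$, and let $\theta$ be regular. Both $\theta$ and $\theta^*$ are well posed for all horizons. Put $Z=\sym(A^{-1}G)$ and $Z^*=\sym(A^{-\top}Q)$. For real $2\times2$ matrices we have $\det\sym(Y)\le\det Y$, so $Z$ and $Z^*$ are indefinite. Each is therefore of the form in \eqref{eq:response}, with real nonzero vectors.

The block forms of $S$ and $S^{-1}$ give
\[
\tr\big((U_{k+1}-U_{k-1})U_k^{-1}\big)=\tr(S_{11}-S_{22})+2\tr(ZX_k).
\]
Passing to the dual replaces $S$ by $S^\top$ up to a change of coordinates, as shown in the proof of Lemma~\ref{lem:normal}. This changes neither the left side nor $\tr(S_{11}-S_{22})$. Hence $(\theta,Z,c)$ and $(\theta^*,Z^*,c)$ have the same responses at all horizons. They are not equivalent. The negative sign in \eqref{eq:equiv} is excluded by (R1). The positive sign would make $(\Theta,W)$ a scaling of $(W,\Theta)$, contrary to (R3).

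\section{Conclusion}\label{sec:conclusion}

We have studied linear-quadratic IOC for an agent whose perception and linear internal model are unknown and possibly wrong. With a fixed horizon, the cost of such an agent cannot be identified. With a randomized horizon, one covariance per horizon generically determines the quadratic cost and the system matrices of the internal model, up to coordinates and a sign. For under-actuated agents and $\binom{2n}{n}^2$ horizons, this holds for every percept correlated with a sensor that responds to the input. For generic parameters, $D$ horizons are necessary and sufficient locally, and $O(n^2\log n)$ horizons allow consistent global estimation. It remains open whether $D+1$ horizons suffice globally, whether polynomially many suffice for every percept, and whether the estimator can be computed efficiently.

\appendix
\section{Deferred proofs}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
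1) By \eqref{eq:eig}, $U_k$ and $V_k$ are the values at $t=F^k$ of
\[
\begin{bmatrix}U(t)\\V(t)\end{bmatrix}=E\begin{bmatrix}t^{-1}&0\\0&t\end{bmatrix}\begin{bmatrix}E_{22}^\top\\-E_{21}^\top\end{bmatrix}.
\]
Put $p=\det t\cdot\det U$ and $r=cp+\det t\cdot\tr(ZV\adj U)$. By the Cauchy--Binet formula, each $n\times n$ minor of the left side is a linear combination of products of $n$ distinct members of $t_1^{\pm1},\dots,t_n^{\pm1}$. After multiplication by $\det t$, such a product is a monomial of even total degree, and of degree at most two in each variable. The constant monomial arises only from $t_1^{-1}\cdots t_n^{-1}$, which gives $p(0)=\det E_{11}\det E_{22}$.

2) The upper left block of $EE^{-1}=I$ reads $E_{11}(I-W\Theta)E_{22}^\top=I$. Hence $E_{11}^\top E_{22}=(I-\Theta W)^{-1}$. Multiplying $E$ from the left by $\diag(E_{11}^{-1},E_{11}^\top)$ gives the first formula in \eqref{eq:E}. The second formula is the upper right block of \eqref{eq:eig}. With $Y=t\Theta t$, in normal coordinates,
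\[
U=(I-WY)\,t^{-1}E_{22}^\top,\qquad V=(I-\Theta W)^{-1}(\Theta-Y)\,t^{-1}E_{22}^\top .
\]
Thus $p$ is a constant multiple of $p_{W,\Theta}$. Moreover, $\Theta-Y=\Theta(I-WY)-(I-\Theta W)Y$, and so $VU^{-1}=h_W(\Theta)-h_W(Y)$. This proves \eqref{eq:closed}.

3) By the factorization in \eqref{eq:S}, the symplectic matrix of $\theta^*$ is $S^\top$ conjugated by $\diag(A^{-\top},A)$. This conjugation is a change of coordinates. The matrix $S^\top$ satisfies \eqref{eq:eig} with $E^{-\top}$ in place of $E$, which gives the normal form $(\lambda,-\Theta,-W)$. The scaling $\Delta=\sqrt{-1}\,I$ turns it into $(\lambda,\Theta,W)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
The complex symmetric $n\times n$ matrices of rank $m$ form an irreducible variety. So does the set $\mathcal V$ of problems with $\rank G=m$. Since $\lambda_i\lambda_j\neq1$ on $\cY$, we can use $W-FWF$ as a coordinate in place of $W$. This shows that $\cY$ is irreducible and that
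\[
\dim(\cY\times GL_n)=\dim\mathcal V+n .
\]
Let $\Phi:\cY\times GL_n\to\mathcal V$ send a normal form and a matrix $T$ to the problem given by \eqref{eq:eig} and \eqref{eq:E}, transformed by $T$. The image of $\Phi$ is the set of problems in $\mathcal V$ that have a normal form, and it is constructible.

Take $Q=0$ and a diagonal $A$ for which $S$ has simple eigenvalues. Then $S$ is block triangular, and we can choose $E_{11}=E_{22}=I$. Eigenvectors of simple eigenvalues can be chosen continuously, so the image of $\Phi$ contains a Euclidean neighbourhood of this point in $\mathcal V$. It therefore contains a nonempty Zariski open set.

The scalings act freely on $\cY\times GL_n$, by \eqref{eq:scaling} and $T\mapsto T\Delta^{-1}$, and $\Phi$ is constant on their $n$-dimensional orbits. The set $(\cY\setminus\cY^\circ)\times GL_n$ is a union of orbits and has dimension less than $\dim\mathcal V+n$. Its image thus has dimension less than $\dim\mathcal V$. So, outside a proper algebraic subset of $\mathcal V$, a problem has a normal form and all its normal forms lie in $\cY^\circ$. Every complex symmetric matrix of rank $m$ equals $BB^\top$ for some $B\in\mC^{n\times m}$. The exceptional $(A,B,Q)$ therefore lie in a proper algebraic subset as well.

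Regularity consists of countably many Zariski open conditions on $\cY$, each invariant under scalings. None of them is empty. This is clear for those in (R1). For the others, take distinct $\lambda_i\in(0,1)$, a real $n\times m$ matrix $\beta$ of rank $m$ with positive entries, and
\[
W=\sum_{j\ge0}F^j\beta\beta^\top F^j .
\]
Then $W-FWF=\beta\beta^\top$, the entries of $W$ are positive, and $W\succ0$ because $(F,\beta)$ is controllable. For this $W$, the remaining conditions in (R2) and (R3), as well as membership in $\cY$, exclude the zeros of finitely many nonzero polynomials in $\Theta$. Hence the problem is regular for all $(A,B,Q)$ outside a countable union of proper algebraic subsets. Such a union is a null set, and so is its set of real points.
\end{proof}

\end{document}
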